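\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\alg}{\textsc{Remap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hZ}{\widehat Z}

\title{How Fast Can an Invertible Linear Map Be Undone?\\
The Exponent $5/6$ for Long-Horizon Transfer under Coverability}
\author{Claude}
\date{Autonomous unpublished manuscript}

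\begin{document}
\maketitle

\begin{abstract}
Mahajan, Pacchiano and Zhang transfer a policy from a known, linearly $Q^\star$-realizable source MDP to a target whose features differ by an unknown linear undo map. If the mean features along an open-loop action sequence are well conditioned, $n$ reward-free target episodes give a loss of order $n^{-1/2}$. We determine how far this rate can be improved when the undo map is invertible and the loss is measured in expected return. For horizon $H$ and a source with state coverability $C$, a closed-loop learner achieves loss
\[
H\min\{n^{-1/2},\;C^{2/3}n^{-5/6}\},
\]
up to factors polynomial in $\log n$, the dimension, and the conditioning of the map and of the mean features. No gap, margin or smoothness condition is needed. For $C\ge2$ and $2\log_2n\le H\le n^{1/3}$, we prove a matching lower bound with two actions and a planar rotation. In this range of horizons, the rate returns to $n^{-1/2}$ even for $C=2$ if the learner is open-loop or the map need not be invertible. Our guarantees concern samples, not running time.
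\end{abstract}

\section{Introduction}

A policy trained with one set of sensors is often deployed with another. \citet{mpz} model this situation by two MDPs that differ only in their features, which are related by an \emph{undo map}. Their algorithm, \textsc{Lumos}, plays open-loop action sequences and fits the map by matching feature statistics. When the map is linear and the source is linearly $Q^\star$-realizable, their bound on the loss after $n$ target episodes decays as $n^{-1/2}$. This is also the rate of learning a two-armed bandit from scratch. Can complete knowledge of the source give a better exponent?

There is reason to hope so when the transformation loses no information, as with a change of reference frame. An error of $n^{-1/2}$ in the undo map matters only at states where two actions are within about $n^{-1/2}$ of a tie. If such states are rare, the error is harmless. If they are common, they are a landmark that the learner can locate in both tasks and use to correct the error.

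Feedback complicates this picture. A controller with a biased sensor steers the system to a biased set point, where its readings look as they should. A policy can therefore create its own near-ties, and these reveal nothing. How much of this an MDP permits is governed by its \emph{coverability} \citep{xie}, which measures how many different state distributions its policies can produce. We show that the two effects balance at the exponent $5/6$.

Our results concern expected return in the reward-free linear setting of Section~\ref{sec:setup}.
\begin{enumerate}[label={\Roman*.},leftmargin=*]
\item For invertible undo maps we give a learner, {\alg} (\textbf{Re}gret \textbf{Ma}tching with \textbf{P}erturbed policies), with loss $H\min\{n^{-1/2},C^{2/3}n^{-5/6}\}$, up to factors polynomial in the dimension, the conditioning parameters and $\log n$ (Section~\ref{sec:method}).
\item We prove that no learner does better for $C\ge2$ and $2\log_2n\le H\le n^{1/3}$, even if the map is one of two known rotations of the plane (Section~\ref{sec:lower}).
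\item For the same horizons, we show that the improvement requires both closed-loop data and invertibility. For short horizons, we give an open-loop learner whose loss scales as $A^{H-1}/n$, where $A$ is the number of actions (Section~\ref{sec:lower}).
\end{enumerate}

\section{Problem Setup}\label{sec:setup}

\textbf{Tasks.} The source and the target share a finite MDP with layers $\mathcal S_1,\dots,\mathcal S_H$, $A\ge2$ actions, and rewards in $[-1,1]$. Their state-action features $\phi_S,\phi_T$ take values in the unit ball of $\R^d$. We write $V^\pi$ for the expected return from the initial distribution, and $V^\star$ for its maximum. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

\textbf{Shared Structure.} The first two assumptions are those of \citet{mpz}, with the scale of $\theta$ made explicit. The third adds invertibility to their linear undo map.

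\begin{assumption}[Realizability]\label{as:real}
$Q^\star(s,a)=\langle\theta,\phi_S(s,a)\rangle$ for some $\theta$ with $\|\theta\|\le1$.
\end{assumption}

\begin{assumption}[Mean features]\label{as:mean}
Under a given open-loop action sequence, the means $\bar\psi_h=\E[\phi_T(s_h,a_h)]$ satisfy $\frac1H\sum_h\bar\psi_h\bar\psi_h^\top\succeq\lambda I$, where $\lambda>0$.
\end{assumption}

\begin{assumption}[Invertible undo map]\label{as:inv}
$\phi_S=U_\star\phi_T$, where $\|U_\star\|_\op\le\kappa$ and $\|U_\star^{-1}\|_\op\le\kappa$.
\end{assumption}

\textbf{Coverability.} Let $C\ge1$ be a number such that
\[
\sum_{s\in\mathcal S_h}\max_\pi\mathbb P^\pi(s_h=s)\le C\qquad\text{for all }h.
\]
This is the state version of the coefficient of \citet{xie}. One can take $C=1$ when actions do not affect transitions, however many states there are.

\textbf{Objective.} The learner knows the source, $\theta$, $\lambda$, $\kappa$ and the action sequence of Assumption~\ref{as:mean}. Its computation is unrestricted. It plays at most $n\ge3$ target episodes, in which it sees $(\phi_T(s_h,a))_a$ at each step and never sees a reward. It then outputs a policy $\hat\pi$ that acts on these observations and may be randomized and history-dependent. Its \emph{loss} is $\E[V^\star-V^{\hat\pi}]$. A learner is \emph{open-loop} if it fixes all actions of each training episode before that episode starts.

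\section{{\alg}: Regret Matching with Perturbed Policies}\label{sec:method}

We first define a statistic that expresses the loss and can be measured without rewards (Section~\ref{sec:measure}). We then use it to refine the undo map (Section~\ref{sec:learn}) and state the guarantee (Section~\ref{sec:theory}).

\subsection{An Observable Measure of Policy Quality}\label{sec:measure}

Let $\pi_u$ be the greedy policy for $\langle u,\phi_S\rangle$, with ties broken by a fixed order on the actions.

\begin{definition}[Directional Regret]
For $u,v\in\R^d$, let
\[
\rho_s(u,v)=\max_a\big\langle u+v,\ \phi_S(s,a)-\phi_S(s,\pi_u(s))\big\rangle,
\qquad
R(u,v)=\E^{\pi_u}\Big[\sum_{h=1}^H\rho_{s_h}(u,v)\Big].
\]
\end{definition}

We have $0\le\rho_s(u,v)\le2\|v\|$, and $R(u,\cdot)$ is convex and $2H$-Lipschitz. By the Bellman equation, the loss of any policy is the expected sum of its gaps $\max_aQ^\star(s_h,a)-Q^\star(s_h,a_h)$. It is therefore at most $2H$, and
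\begin{equation}\label{eq:pd}
V^\star-V^{\pi_u}=R(u,\theta-u).
\end{equation}

A learner with an estimate $\widehat U$ sees the features $\widehat U\phi_T=G^\top\phi_S$, where $G=(\widehat UU_\star^{-1})^\top$ is unknown. We say that it \emph{plays} $u$ if it acts greedily for $\langle u,\widehat U\phi_T\rangle$. In doing so it executes $\pi_{Gu}$, and it can compute $\rho_{s_h}(Gu,Gv)$ for any $v$. It can thus measure the known function $R$ at arguments displaced by $G$. This step needs invertibility.

\subsection{Refining the Undo Map}\label{sec:learn}

Let $c_1$ be a large absolute constant, let $D=d^2$, and set
\begin{gather*}
\epsilon=8\kappa^2\sqrt{\frac{\log n}{\lambda n}},\qquad p=\lceil c_1D\log n\rceil,\qquad \eta=p^3\epsilon,\qquad P=p^{10},\\
K=p^{11}\big\lceil(C/\eta^2)^{1/3}\big\rceil,\qquad m=(K\eta)^2,\qquad \tau=m\eta .
\end{gather*}
We identify $\R^{d\times d}$ with $\R^D$ and write $[E,F]=EF-FE$.

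\textbf{Warm Start.} We begin with mean matching, as \textsc{Lumos} does. Let $M_T$ be the $d\times H$ matrix with columns $\bar\psi_h/\sqrt H$. Its source counterpart $M_S=U_\star M_T$ is known. Let $\widehat M_T$ be the empirical version of $M_T$ from $\lceil n/2\rceil$ episodes, and put $\widehat U=(\widehat M_TM_S^+)^{-1}$, where $M_S^+$ is the pseudoinverse. We will show that, for $\epsilon\le1$, with high probability $G=e^{Z_\star}$ with $\|Z_\star\|\le\epsilon$.

\textbf{Confidence Ellipsoid.} The learner keeps a list of measurements $(b,y)\in\R^D\times\R$, initially empty. It picks $\hZ$ with $\|\hZ\|\le\epsilon$ and $|y-\langle b,\hZ\rangle|\le1$ for every listed pair. It then sets
\[
\Lambda=\epsilon^{-2}I+\sum bb^\top,\qquad
\mathsf JZ=Z+\tfrac12[\hZ,Z],\qquad
\cE=\{\mathsf JZ:\ \langle Z,\Lambda Z\rangle\le p^2\}.
\]
Write $\cE=\{\sum_{i=1}^Dz_iE_i:\|z\|\le1\}$, and let $E_0=0$. Let $\cB_t$ be the set of finite products $e^{t_k F_k}\cdots e^{t_1F_1}$ with $F_i\in\cE$, $t_i\ge0$ and $\sum_it_i\le t$.

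\textbf{Perturbed Policies.} The function $R$ is discontinuous in $u$, so we smooth it. Define
\[
W_{ij}=e^{KE_i}E_je^{-KE_i}\quad(0\le i\le D,\ 1\le j\le D),\qquad
X=I+p^7\Big(\sum_{i,j}\xi_{ij}W_{ij}+\tau\,\Xi\Big),
\]
where the $\xi_{ij}$ and the entries of the matrix $\Xi$ are independent standard Gaussians. The conjugates $W_{ij}$ keep the smoothing effective throughout $\cB_{4K}$, although the matrices do not commute. For each direction $v$ in $\cD=\{\pm PW_{ij}\theta\}$, let
\[
f_v(Y)=\E^{\pi_{Y\theta}}\Big[\min\Big\{1,\ \frac1{8HP\eta}\sum_h\rho_{s_h}(Y\theta,Yv)\Big\}\Big],
\qquad
\Psi_v(g)=\E_X[f_v(gX)].
\]
One episode of playing $Y\theta$ gives a sample in $[0,1]$ with mean $f_v(GY)$. Define the derivative and the slope
\[
\partial_E\Psi_v(g)=\frac{\mathrm d}{\mathrm dt}\Psi_v(e^{tE}g)\Big|_{t=0},
\qquad
\omega_v(g)=\max_{E\in\cE}\partial_E\Psi_v(g).
\]

\begin{definition}[Flatness and Tests]
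The ellipsoid is \emph{flat} if $K\omega_v(g)\le\Psi_v(g)+m$ for all $v\in\cD$ and $g\in\cB_{3K}$. A pair $(v,g)\in\cD\times\cB_{4K}$ is a \emph{test} if $K\omega_v(g)\ge\Psi_v(g)+m$ and
\begin{equation}\label{eq:test}
\big|\Psi_v(e^Eg)-\Psi_v(g)-\partial_E\Psi_v(g)\big|\le\frac{\omega_v(g)}{3p}\qquad\text{for all }E\in\cE.
\end{equation}
\end{definition}

Both properties can be checked in the source. A test gives a new linear measurement of $Z_\star$. We will show that a test exists unless the ellipsoid is flat, and that flatness certifies a small loss. Algorithm~\ref{alg:main} runs tests until it has this certificate. If a matrix to be inverted is singular, or no feasible $\hZ$ exists, it returns an arbitrary policy.

\begin{algorithm}[t]
\caption{{\alg}}\label{alg:main}
\begin{algorithmic}[1]
\State Compute the warm start $\widehat U$.
\If{$K\eta>1/p$} \Return the policy that plays $\theta$.
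\EndIf
\Loop
\State Form $\hZ$, $\cE$ and the functions $\Psi_v$ from the current list.
\If{$\cE$ is flat} draw $X$ and \Return the policy that plays $e^{-\hZ}X\theta$.
\EndIf
\State Choose a test $(v,g)$ and let $\omega=\omega_v(g)$.
\State For $\lfloor n/(2p)\rfloor$ episodes, draw a fresh $X$ and sample $f_v(GY)$ with $Y=e^{-\hZ}gX$.
\State Let $\hat\mu$ be the average. Define $b$ by $\langle b,Z\rangle=(p/\omega)\,\partial_{\mathsf JZ}\Psi_v(g)$.
\State Add $(b,y)$ to the list, where $y=\langle b,\hZ\rangle+(p/\omega)(\hat\mu-\Psi_v(g))$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}\label{sec:theory}

The following guarantee is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Loss of {\alg}]\label{thm:upper}
Under Assumptions~\ref{as:real}--\ref{as:inv}, {\alg} uses at most $n$ target episodes and satisfies
\[
\E[V^\star-V^{\hat\pi}]\le O\big((d^2\log n)^{39}\big)\cdot H\min\big\{\epsilon,\ C^{2/3}\epsilon^{5/3}\big\},
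\qquad \epsilon=8\kappa^2\sqrt{\frac{\log n}{\lambda n}}.
\]
\end{theorem}

The numbers of states and actions do not appear in the bound. We have not optimized the polynomial factor. For fixed $d,\kappa,\lambda,C,H$, reaching loss $\alpha$ takes $\widetilde O(\alpha^{-6/5})$ episodes, where the analysis of mean matching gives $\widetilde O(\alpha^{-2})$.

\textbf{Remark on the Exponent.} The following heuristic guides both proofs. Suppose that a fraction $\beta$ of the episodes contain near-ties at scale $\epsilon$, so that the loss is about $H\beta\epsilon$. Shift the policy repeatedly by $\epsilon$. Different shifts have their ties at different states, so by coverability the fraction must fall within $K\approx C/\beta$ shifts. Some shift then changes it by $\beta/K$, which $K^2/\beta$ episodes can detect. The error thus goes unnoticed only if $\beta\lesssim(C^2/n)^{1/3}$.

\textbf{Remark on Linear MDPs.} If the source is a linear MDP, the state distributions at each step span a space of dimension at most $d$. A barycentric spanner \citep{ak} bounds each of them by a fixed sum of at most $d$ of them, so one can take $C=d$. Theorem~\ref{thm:upper} then gives the rate $n^{-5/6}$ without a separate condition on coverability.

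\section{Lower Bounds}\label{sec:lower}

We now ask three questions. (i) Can any learner beat Theorem~\ref{thm:upper}? (ii) Are closed-loop data and invertibility needed? (iii) What changes for short horizons? We describe the environments first and then state the results.

\subsection{Environments}\label{sec:env}

Let $c_0=1/200$, $\Delta=c_0/\sqrt n$, $\be(t)=(\cos t,\sin t)$ and $\theta=(0,\frac12)$. The actions are $a=\pm1$. We specify features and transitions, and define the rewards by
\[
r(s,a)=\langle\theta,\phi_S(s,a)\rangle-\E\big[\max_{a'}\langle\theta,\phi_S(s',a')\rangle\,\big|\,s,a\big],
\]
omitting the second term at step $H$. Then $|r|\le1$, and Assumption~\ref{as:real} holds by backward induction.

The two candidate undo maps $U_\pm$ are the rotations by $\pm\Delta/2$. States carry a \emph{position} $k\in\mathbb Z+\frac12$, which enters the source features as an angle $k\Delta$. Target $\pm$ therefore displays the integer \emph{reading} $x=k\mp\frac12$. For an integer $B\ge2$, define the distribution
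\[
\nu_B(k)=\frac1B\cos^2\Big(\frac{\pi k}{2B}\Big),\qquad k\in\mathbb Z+\tfrac12,\quad|k|<B.
\]
Let $B_0=\lfloor1/(2\Delta)\rfloor$. With probability $1-\beta\ge7/8$, an episode starts in a \emph{background} branch. There $k\sim\nu_{B_0}$ stays fixed, and both actions have the feature $\be(k\Delta+h\pi/2)$ at step $h$. With probability $\beta$ it starts in a second branch, which depends on the environment.

\textbf{\textsc{Search}.} Let $C'=\min\{C,\sqrt n\}$, and let $B=2^J$ be the least power of two with $B\ge(C'n)^{1/3}$. Set $\beta=c_0B^2/n$. The branch starts at $k\sim\nu_B$ and has features $a\,\be(k\Delta)$. At step $h$, action $a$ moves $k$ to $k-a\max\{2^{J-h},1\}$. The optimal policy performs a binary search for the origin and then stays next to it.

\textbf{\textsc{Lock}.} Set $\beta=1/8$ and $J=\lceil\log_2n\rceil$. For $h\le J$, the state consists of a fixed $k\sim\nu_{B_0}$ and a fresh uniform sign $\zeta_h$, and the features are $a\zeta_h\be(k\Delta+\pi/2)$. An action $a\ne\zeta_h$ leads to dead states with zero features for the rest of the episode. After $J$ correct actions, $k$ is redrawn uniformly from $\{\pm\frac12\}$ and stays fixed, and the features become $a\,\be(k\Delta)$.

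\textbf{\textsc{Lossy}.} Set $\beta=1/8$. This environment alone violates Assumption~\ref{as:inv}. Each source feature $\phi$ is replaced by the scalar $\langle\theta,\phi\rangle$, which equals $Q^\star$, and the undo maps are $\theta^\top U_\pm$. The target features of the background are unchanged. In the second branch, $k$ is uniform on $\{\pm\frac12\}$ and stays fixed. The source feature is $\frac a2\sin(k\Delta)$, and target $\pm$ has the feature $\pm2ka\,\be(0)$.

\subsection{Results}

Below, $c>0$ is an absolute constant. All three environments have two actions and two-dimensional target features. They satisfy Assumption~\ref{as:mean} with $\lambda=1/16$ for every action sequence. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[The Exponent $5/6$ Is Optimal]\label{thm:lower}
Let $C\ge2$ and $2\log_2n\le H\le n^{1/3}$. The source \textsc{Search} has coverability at most $C$. On one of its two targets, which have $\kappa=1$, any given learner has loss
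\[
\E[V^\star-V^{\hat\pi}]\ge c\,H\min\{n^{-1/2},\ C^{2/3}n^{-5/6}\}.
\]
\end{theorem}

For $d=2$, $\kappa=1$ and $\lambda=1/16$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax loss throughout this range of $(n,H,C)$, up to a power of $\log n$.

\begin{theorem}[Feedback and Invertibility Are Needed]\label{thm:needed}
In each of the following cases, the loss is at least $cH/\sqrt n$ on one of the two targets.
\begin{enumerate}[label=(\alph*)]
\item The learner is open-loop, $2\log_2n\le H\le n^{1/3}$, and the source is \textsc{Lock}, whose coverability is at most $2$.
\item The learner is arbitrary, $H\ge2$, and the source is \textsc{Lossy}, whose coverability is $1$.
\end{enumerate}
\end{theorem}

Part (a) covers \textsc{Lumos} with any number of moments and any choice of action sequences.

\textbf{Remark.} The bound stated by \citet{mpz} is $\widetilde O(\sqrt{Hd_T/(\lambda n)})$, where $d_T$ is the target dimension. It applies to the worst starting state, and hence also to our loss. \textsc{Lossy} meets their assumptions, so part (b) shows that in fixed dimension the horizon factor cannot be smaller than $H$. Their regression argument counts the $H$ steps of an episode as independent samples, which they need not be.

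Finally, with two actions, a horizon of order $\log n$ is necessary in Theorems~\ref{thm:lower} and~\ref{thm:needed}(a). This follows from the next bound, proved in Appendix~\ref{app:short}.

\begin{proposition}[Short Horizons]\label{prop:short}
Under Assumptions~\ref{as:real}--\ref{as:inv}, some open-loop learner has loss
\[
O\Big(A^{H-1}\epsilon\,\big(\epsilon+d\sqrt{\log(nAH)/n}\,\big)\Big).
\]
\end{proposition}

\section{Related Work}

\textbf{Transfer through Observation Maps.} Undo maps were introduced by \citet{gupta}. The closest work is that of \citet{mpz}, from which we take the model and the idea of the warm start. \citet{amortila} show that a known latent MDP can be hard to control through an unknown decoder from a general class. \citet{agarwal} transfer representations between low-rank MDPs and then learn from rewards in the target.

\textbf{Fast Rates and Coverage.} Losses below $n^{-1/2}$ are known under margin or gap conditions \citep{at,farahmand,hku} and for linear-quadratic control \citep{mania}. Our sources may have arbitrarily many near-ties. \citet{xie} introduced coverability as a condition for efficient online exploration and obtained an $n^{-1/2}$ rate with it. In our setting it determines the exponent.

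\textbf{Techniques.} Smoothing has been combined with cutting-plane methods in noisy convex optimization \citep{lg,carpentier}. Our functions are not convex in the policy parameter, but they are known up to the displacement $G$. Counting determinant doublings is standard for linear bandits \citep{aps}. Our search for a test follows the point-selection lemma of \citet{hv}, and the use of commutator directions is inspired by \citet{nsw}. The lower bounds use Le Cam's method \citep{tsybakov} and the classical $\cos^2$ density of least Fisher information. \textsc{Lock} is a variant of the usual combination lock.

\section{Concluding Discussion}

In the linear setting with bounded coverability, an invertible undo map and closed-loop data improve the rate of transfer from $n^{-1/2}$ to $n^{-5/6}$. For $2\log_2n\le H\le n^{1/3}$, no further improvement of the exponent is possible. The dependence of our upper bound on $d$, $\kappa$ and $\lambda$ is not claimed to be sharp, and {\alg} is not a practical algorithm. It remains open whether the same rate can be reached in polynomial time, and whether linear MDPs admit a faster one.

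\appendix

\section{Table of Contents}
\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}.
\item Appendix~\ref{app:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:needed}.
\item Appendix~\ref{app:short} proves Proposition~\ref{prop:short}.
\end{itemize}

\section{Proof of the Upper Bound}\label{app:upper}

\textbf{Proof Structure.}
\begin{enumerate}
\item The warm start places $G$ near the identity.
\item The functions $\Psi_v$ are analytic, so a failure of flatness yields a test.
\item Each test gives a valid measurement and doubles $\det\Lambda$, so few tests are run.
\item Coverability bounds the regret along smooth paths, so flatness implies a small loss.
\end{enumerate}

Constants in $O(\cdot)$ are absolute and do not depend on $c_1$, which is chosen last. For a vector or matrix, $O(\cdot)$ bounds its norm.

\begin{lemma}[Warm Start]\label{lem:warm}
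If $\epsilon\le1$, then with probability at least $1-1/n$, the matrix $\widehat U$ is defined, $\|G^{-1}-I\|\le\epsilon/2$, and $G=e^{Z_\star}$ with $\|Z_\star\|\le\epsilon$.
\end{lemma}

\begin{lemma}[Regret along a Path]\label{lem:path}
For any $u_0,\dots,u_L\in\R^d$ with increments $\delta_k=u_{k+1}-u_k$,
\[
\sum_{k=0}^{L-1}R(u_k,\delta_k)\le CH\Big(\|\delta_0\|+\|\delta_{L-1}\|+\sum_{k=1}^{L-1}\|\delta_k-\delta_{k-1}\|\Big).
\]
\end{lemma}

The remaining lemmas concern the loop, so they assume $K\eta\le1/p$. Since $C,\kappa\ge1$ and $\lambda\le1$, the definitions give
\begin{equation}\label{eq:params}
K\ge p^{11},\qquad mK\ge p^{33}C,\qquad p^{22}\eta\le m\le p^{-2},\qquad \eta^2\ge p^6/n .
\end{equation}
Every $E\in\cE$ has $\|E\|\le2p\epsilon\le\eta$. Hence the elements of $\cB_{4K}$ and their inverses have operator norm at most $e^{4/p}$, and $\|W_{ij}\|\le2\eta$.

\begin{lemma}[Regularity]\label{lem:reg}
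Each $\Psi=\Psi_v$ is smooth on the invertible matrices and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $|\Psi(g)-\Psi(g')|\le4\|g'^{-1}\|_\op\|g-g'\|/\tau$ for all invertible $g,g'$.
\item For $g\in\cB_{4K}$ and $E\in\cE$, the function $t\mapsto\Psi(e^{tE}g)$ extends holomorphically to the disc $|t|\le4p^4$, where its modulus is at most $2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Existence of a Test]\label{lem:test}
If $\cE$ is not flat, then a test exists.
\end{lemma}

Call the list \emph{valid} if the event of Lemma~\ref{lem:warm} holds and $|y-\langle b,Z_\star\rangle|\le1$ for all listed pairs.

\begin{lemma}[Measurements]\label{lem:meas}
Fewer than $p$ tests are run. Given a valid list, the next test keeps it valid with probability at least $1-n^{-2}$.
\end{lemma}

\begin{lemma}[Flatness Implies Small Loss]\label{lem:flat}
If the list is valid and $\cE$ is flat, then the returned policy has loss $O(Hp^{12}\tau)$ in expectation over $X$.
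\end{lemma}

\textbf{Proof of Theorem~\ref{thm:upper}.}
Suppose first that $K\eta>1/p$. If $\epsilon\le1$, then Lemma~\ref{lem:warm} and \eqref{eq:pd} bound the loss by $4H\epsilon+2H/n=O(H\epsilon)$. If $\epsilon>1$, the bound $O(H\epsilon)$ is trivial. Moreover, either $\eta>1$ or $2p^{11}(C\eta)^{1/3}\ge K\eta>1/p$. In both cases $(C\epsilon)^{2/3}\ge p^{-26}/4$, and the claim follows.

Now suppose that $K\eta\le1/p$, which implies $C\epsilon\le1$. By Lemma~\ref{lem:meas}, at most $\lceil n/2\rceil+p\lfloor n/(2p)\rfloor\le n$ episodes are used. The list stays valid with probability at least $1-1/n-p/n^2\ge1-2/n$. While it is valid, $Z_\star$ is a feasible choice of $\hZ$, so by Lemma~\ref{lem:test} the loop can end only at a flat ellipsoid. By Lemma~\ref{lem:flat} and $1/n\le\tau$, the loss is $O(Hp^{12}\tau)$. Finally,
\[
\tau=K^2\eta^3\le4p^{22}C^{2/3}\eta^{5/3}=4p^{27}C^{2/3}\epsilon^{5/3},
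\]
which gives the claim. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:warm}.}
The matrix $\widehat M_T$ averages $n_0=\lceil n/2\rceil$ independent matrices of norm at most $1$, so $\E\|\widehat M_T-M_T\|\le n_0^{-1/2}$. By McDiarmid's inequality, with probability at least $1-1/n$,
\[
\|\widehat M_T-M_T\|\le\big(1+\sqrt{2\log n}\big)/\sqrt{n_0}\le4\sqrt{\log n/n}.
\]
The $d$ singular values of $M_S$ are at least $\sqrt\lambda/\kappa$. Therefore
\[
U_\star\widehat M_TM_S^+=I+U_\star(\widehat M_T-M_T)M_S^+
\]
is within $\epsilon/2\le1/2$ of $I$. It is thus invertible, and it equals $G^{-\top}$. The power series of the logarithm gives $\|Z_\star\|\le\epsilon$ for $Z_\star=-\log(G^{-1})$. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:path}.}
Fix a state $s$ and let $\phi_k=\phi_S(s,\pi_{u_k}(s))$. Since $\langle u_k,\phi_{k+1}-\phi_k\rangle\le0$,
\[
\rho_s(u_k,\delta_k)=\langle u_{k+1},\phi_{k+1}-\phi_k\rangle\le\langle\delta_k,\phi_{k+1}-\phi_k\rangle .
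\]
Summation by parts and $\|\phi_k\|\le1$ bound $\sum_k\rho_s(u_k,\delta_k)$ by the expression in parentheses in the lemma. Since $\rho_s\ge0$,
\[
R(u_k,\delta_k)\le\sum_h\sum_{s\in\mathcal S_h}\max_\pi\mathbb P^\pi(s_h=s)\,\rho_s(u_k,\delta_k).
\]
Sum over $k$ and apply the definition of $C$. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:reg}.}
Let $\Gamma$ be the covariance of $p^{-7}(X-I)$ on $\R^D$, and let $|M|_*=\|\Gamma^{-1/2}M\|$. We have $\tau^2I\preceq\Gamma\preceq(p\eta)^2I$. Hence $|M|_*\le\|M\|/\tau$. Also $|W_{ij}|_*\le1$, because $\Gamma$ dominates the covariance of $\xi_{ij}W_{ij}$.

Fix an invertible $g$, and put $Y_z=I+p^7\Gamma^{1/2}z$ for $z\in\R^D$. For small real $M$, the change of variables $X=(I+M)Y_z$ gives
\begin{equation}\label{eq:cov}
\Psi\big(g(I+M)^{-1}\big)=\frac{\det(I+M)^d}{(2\pi)^{D/2}}\int f_v(gY_z)\,e^{-\frac12(z+w)^\top(z+w)}\,\mathrm dz,
\end{equation}
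where $w=p^{-7}\Gamma^{-1/2}M+\Gamma^{-1/2}\big(M\cdot(\Gamma^{1/2}z)\big)$ and the dot is the product of $d\times d$ matrices. Consider the complex domain
\[
\Omega=\{M\in\mathbb C^{d\times d}:\ |M|_*<p^6,\ \|M\|<m/p^2\}.
\]
On $\Omega$ we have $\|w\|\le(1+\|z\|)/p$. The integrand then has modulus at most $\exp(-\frac12\|z\|^2+3(1+\|z\|^2)/p)$. So the right side of \eqref{eq:cov} is holomorphic on $\Omega$, with modulus at most
\[
(1+p^{-4})^D\,e^{3/p}\,(1-6/p)^{-D/2}\le2 .
\]
It equals the left side for all real $M\in\Omega$. In particular, $\Psi$ is smooth.

(a) The domain $\Omega$ contains the ball $\|M\|<\tau$. On this ball the Schwarz lemma gives $|\Psi(g(I+M)^{-1})-\Psi(g)|\le4\|M\|/\tau$. For $\|M\|\ge\tau$ the same bound is trivial, since $0\le\Psi\le1$. Take $M=g'^{-1}(g-g')$.

(b) Expanding the product that defines $g$ gives $g^{\pm1}=I\pm F+O(m)$ for some $F\in4K\cE$. Hence
\[
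E':=g^{-1}Eg=E+[E,F]+O(\tau).
\]
Similarly $W_{ij}=E_j+K[E_i,E_j]+O(\tau)$. Since $E_j=W_{0j}$, it follows that $|K[E_i,E_j]|_*=O(1)$. Expanding $E$ and $F$ in the $E_i$ now gives $|E'|_*=O(D)\le p$.

We have $e^{tE}g=g(I+M_t)^{-1}$ with $M_t=e^{-tE'}-I$. For complex $|t|\le4p^4$, \eqref{eq:params} gives
\[
\|M_t\|=O(p^4\eta)<m/p^2,\qquad |M_t|_*\le4p^5+O(p^8\eta^2/\tau)<p^6 .
\]
Thus $M_t\in\Omega$, which proves (b). \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:test}.}
Take $v$ and $g\in\cB_{3K}$ with $K\omega_v(g)>\Psi_v(g)+m$, and drop the index $v$. Suppose that $\omega(e^{tE}g)\ge2\omega(g)$ for some $E\in\cE$ and $0<t\le p^4$. For this $E$ take the least such $t$, and replace $g$ by $e^{tE}g$. The slope doubles, while $\Psi$ grows by at most $2p^4\le K$ times the old slope. So the inequality $K\omega(g)\ge\Psi(g)+m$ is preserved. Repeat this step as long as possible.

The slope starts above $m/K\ge1/n$. It is at most $1$ on $\cB_{4K}$, by Lemma~\ref{lem:reg}(b) and Cauchy's estimate. The first $p$ replacements stay in $\cB_{3K+p^5}\subseteq\cB_{4K}$, and $p>\log_2n$. The process therefore stops at some $g\in\cB_{4K}$. Write $\omega=\omega(g)\ge1/n$.

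Fix $E\in\cE$ and let $\chi(t)=\Psi(e^{tp^4E}g)$. Because the process has stopped and $\cE$ is symmetric, $|\chi'|\le2p^4\omega$ on $[-1,1]$. By Lemma~\ref{lem:reg}(b), the $j$th Taylor coefficient of $\chi$ has modulus at most $2\cdot4^{-j}$. Let $q$ be the Taylor polynomial of degree $p$. On $[-1,1]$, the first two derivatives of $\chi-q$ are bounded by
\[
2\sum_{j>p}j^24^{-j}\le2^{1-p}\le\omega .
\]
Markov's inequality states that a polynomial of degree at most $p$ that is bounded by $1$ on $[-1,1]$ has derivative bounded by $p^2$ there \citep{be}. Applying it to $q'$ gives
\[
|\chi''|\le p^2(2p^4+1)\omega+\omega\le4p^6\omega\qquad\text{on }[-1,1].
\]
Taylor's theorem at $t=p^{-4}$ bounds the left side of \eqref{eq:test} by $2\omega/p^2\le\omega/(3p)$. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:meas}.}
By the definitions of $\omega$ and $b$, the maximum of $\langle b,Z\rangle$ over $\langle Z,\Lambda Z\rangle\le1$ is $1$. That is, $b^\top\Lambda^{-1}b=1$, so each test doubles $\det\Lambda$. Both $\tau$ and $\omega\ge m/K$ are at least $\eta^2\ge p^6/n$. Hence Lemma~\ref{lem:reg}(a) gives $\|b\|=O(p/(\tau\omega))\le n^2$. After $p$ tests we would have
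\[
2^p=\det(\epsilon^2\Lambda)\le(1+pn^4)^D\le n^{6D},
\]
which is false for large $c_1$.

Suppose that the list is valid, and put $Z=Z_\star-\hZ$. Then $\langle Z,\Lambda Z\rangle\le4+4p\le p^2$. Comparing power series up to second order gives
\begin{equation}\label{eq:bch}
Ge^{-\hZ}=e^{E_\star}+O(\epsilon^3),\qquad\text{where }E_\star=\mathsf JZ\in\cE .
\end{equation}
By Lemma~\ref{lem:reg}(a), for all $v\in\cD$ and $g\in\cB_{4K}$,
\begin{equation}\label{eq:third}
\big|\Psi_v(Ge^{-\hZ}g)-\Psi_v(e^{E_\star}g)\big|=O(\eta^3/\tau)=O(K^{-2}).
\end{equation}
The samples of a test $(v,g)$ are independent, lie in $[0,1]$, and have mean $\mu=\Psi_v(Ge^{-\hZ}g)$. Since $\omega\ge m/K\ge p^{33}K^{-2}$, \eqref{eq:test} and \eqref{eq:third} yield
\[
\big|\mu-\Psi_v(g)-\partial_{E_\star}\Psi_v(g)\big|\le\frac{2\omega}{3p}.
\]
In particular, the variance of a sample is at most $\mu\le2K\omega$. With $N=\lfloor n/(2p)\rfloor$ and $\omega/K\ge\eta^2\ge p^6/n$, Bernstein's inequality gives
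\[
\mathbb P\Big(|\hat\mu-\mu|>\frac\omega{3p}\Big)\le2\exp\Big(-\frac{N\omega}{40p^2K}\Big)\le2e^{-p^3/160}\le n^{-2}.
\]
Outside this event,
$|y-\langle b,Z_\star\rangle|=(p/\omega)\,|\hat\mu-\Psi_v(g)-\partial_{E_\star}\Psi_v(g)|\le1$. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:flat}.}
Let $\mathcal G$ be the event that all Gaussians defining $X$ have modulus at most $p$. It has probability at least $1-1/n$, and it implies $\|X-I\|\le P\eta$. If $\|Y\|_\op\le2$, the truncation in $f_v$ is inactive, so
\begin{equation}\label{eq:unclip}
R(Y\theta,Yv)=8HP\eta\,f_v(Y).
\end{equation}

\emph{Step 1: each $\Psi_v$ is small somewhere.}
Let $v=PW\theta$ with $W=\pm W_{ij}$. For $0\le k\le L=K/P$, put
\[
g_k=e^{kPW}=e^{KE_i}e^{\pm kPE_j}e^{-KE_i}\in\cB_{3K},\qquad u_k=g_kX\theta .
\]
On $\mathcal G$, the increments $\delta_k=g_k(e^{PW}-I)X\theta$ satisfy
\[
\delta_k=O(P\eta),\qquad \delta_k-\delta_{k-1}=O(P^2\eta^2),\qquad g_kXv-\delta_k=O(P^2\eta^2).
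\]
Since $LP\eta=K\eta\le1$, Lemma~\ref{lem:path} and the Lipschitz property of $R$ give $\sum_{k<L}R(u_k,g_kXv)=O(CHP\eta)$. By \eqref{eq:unclip}, $\sum_{k<L}f_v(g_kX)=O(C)$ on $\mathcal G$. Taking expectations and using \eqref{eq:params}, we find $k$ with
\[
\Psi_v(g_k)\le O(CP/K)+1/n\le m .
\]

\emph{Step 2: each $\Psi_v$ is small at the true displacement.}
By flatness, $t\mapsto\log(\Psi_v(e^{tE}g)+m)$ has derivative at most $1/K$ in modulus whenever $E\in\cE$ and $e^{tE}g\in\cB_{3K}$. Apply this from $I$ to $g_k$, one factor at a time, and from $I$ to $e^{E_\star}$. We obtain $\Psi_v(e^{E_\star})+m\le e^4(\Psi_v(g_k)+m)=O(m)$. Since $K^{-2}\le m$, \eqref{eq:third} gives $\Psi_v(Ge^{-\hZ})=O(m)$.

\emph{Step 3: the directions in $\cD$ control the loss.}
The returned policy is $\pi_{Y\theta}$ with $Y=Ge^{-\hZ}X$. On $\mathcal G$, \eqref{eq:bch} and $\eta^2\le\tau$ give
\[
Y=I+E_\star+p^7\sum_{i,j}\xi_{ij}W_{ij}+O(P\tau).
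\]
Here $E_\star=\sum_jz_jW_{0j}$ with $\|z\|\le1$. The coefficients of the $W_{ij}$ therefore have absolute sum at most $d+p^8D(D+1)\le P$. Also $Yv-v=O(P^2\eta^2)=O(\tau)$ for $v\in\cD$. Hence
\[
\theta-Y\theta=\sum_{v\in\cD}\alpha_vYv+O(P\tau),\qquad \alpha_v\ge0,\quad\sum_v\alpha_v\le1 .
\]
The function $R(Y\theta,\cdot)$ is convex, nonnegative, $2H$-Lipschitz and zero at the origin. By \eqref{eq:pd} and \eqref{eq:unclip}, the loss on $\mathcal G$ is at most
\[
8HP\eta\sum_{v\in\cD}f_v(Y)+O(HP\tau).
\]
Take expectations, and use Step 2 and $|\cD|\le p^2$. The expected loss is $O(HP\eta p^2m+HP\tau+H/n)=O(Hp^{12}\tau)$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\textbf{Proof Structure.} For each environment we show two facts.
\begin{enumerate}
\item The laws of the learner's output under the two targets are within total variation distance $1/2$.
\item The losses of any fixed policy on the two targets sum to at least some $\gamma>0$.
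\end{enumerate}
Integrating the second fact against the minimum of the two laws shows that one target has expected loss at least $\gamma/4$.

We may reveal to the learner and to its policy the branch and the reading, and in \textsc{Lock} also the current sign and whether the state is dead. In the second branch of \textsc{Lossy}, the reading is taken to be the sign $\pm2k$. The target features are a function of this information, and the function is the same for both targets. We write $\mathsf h^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. The total variation distance between the $n$-fold products of $\mu$ and $\mu'$ is at most $\sqrt{n\mathsf h^2(\mu,\mu')}$ \citep{tsybakov}.

\begin{lemma}[Common Properties]\label{lem:common}
If $k\sim\nu_B$, then the laws of $k-\frac12$ and $k+\frac12$ have $\mathsf h^2\le8/B^2$, and they can be coupled to agree with probability at least $1/2$. For $H\ge2$, each environment satisfies Assumption~\ref{as:mean} with $\lambda=1/16$ for every action sequence.
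\end{lemma}

\begin{proof}
Extended by zero, $\sqrt{\nu_B}$ is Lipschitz with constant $\pi/(2B^{3/2})$. Hence $\mathsf h^2\le(2B+1)\pi^2/(4B^3)\le8/B^2$. By unimodality, the total variation distance is $\max_k\nu_B(k)\le1/B\le1/2$.

The background contributes $\alpha\,\be(h\pi/2\mp\Delta/2)$ to $\bar\psi_h$, where $\alpha\ge\frac78\cos\frac12\ge\frac34$. The other branch contributes a vector of norm at most $\frac18$. Each parity of $h$ accounts for at least a third of the steps. So for every unit vector $z$,
\[
\Big(\frac1H\sum_h\langle z,\bar\psi_h\rangle^2\Big)^{1/2}\ge\frac3{4\sqrt3}-\frac18\ge\frac14 .\qedhere
\]
\end{proof}

Since $B_0\ge1/(4\Delta)$, a position drawn from $\nu_{B_0}$ contributes at most $128\Delta^2$ to $\mathsf h^2$. Note also that $n\ge3$ and $2\log_2n\le H\le n^{1/3}$ imply $H\ge8$.

\medskip
\textbf{Proof of Theorem~\ref{thm:lower}.}

\emph{Coverability.} We have $H\le n^{1/3}\le B\le2\sqrt n$, so $\beta\le4c_0\le1/8$. Reachable positions in the search branch satisfy $|k|<2B+H\le3B$. There are at most $6B$ of them in each layer, and each is reached with probability at most $\beta$. The coverability is thus at most
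\[
1+6B\beta=1+6c_0B^3/n\le1+48c_0C'\le C .
\]

\emph{Indistinguishability.} The observations in an episode are determined by the branch, the first reading and the actions, through the same rule in both targets. The pairs consisting of the branch and the first reading are independent across episodes. Their laws under the two targets satisfy
\[
n\mathsf h^2\le n\big(128\Delta^2+8\beta/B^2\big)=128c_0^2+8c_0\le1/4 .
\]
This proves the first fact.

\emph{Loss.} Run a fixed policy on both targets with the same internal randomness. By Lemma~\ref{lem:common}, we can couple the runs so that, with probability at least $\beta/2$, both start in the search branch with the same reading $x_1$, where $|x_1|\le B$. All readings $x_h$ and actions $a_h$ then agree, and the two positions are $x_h\pm\frac12$.

At position $k$, the action $-\operatorname{sign}k$ has gap $|\sin(k\Delta)|\ge|k|\Delta/2$, because $|k|\Delta\le6c_0$. Call step $h$ \emph{wrong} if $a_hx_h\le0$, and charge it $\max\{|x_h|,1\}$. At a wrong step, the gaps in the two targets sum to at least $\Delta/4$ times the charge. Let $T_1$ be the total charge in the first $J$ steps, and let $T_2$ be the total charge afterwards.

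For $h\le J+1$, put $z_h=(|x_h|-2^{J-h+1})_+$, so that $z_1=0$. Consider a step $h\le J$. If it is not wrong, then $|x_{h+1}|=\big||x_h|-2^{J-h}\big|$, and so $z_{h+1}=z_h$. If it is wrong, then $|x_{h+1}|=|x_h|+2^{J-h}$, and so $z_{h+1}=|x_h|$. Therefore $|x_{J+1}|\le1+z_{J+1}\le1+T_1$.

After step $J$, each wrong step raises $|x|$ by one and each other step lowers it by one. There are at most $T_2$ wrong steps, and hence at most $|x_{J+1}|+T_2$ others. So $H-J\le1+T_1+2T_2$. Since $J\le1+\frac12\log_2n\le1+H/4$ and $H\ge8$, we get $T_1+T_2\ge H/4$. The second fact thus holds with
\[
\gamma=\frac\beta2\cdot\frac\Delta4\cdot\frac H4\ \ge\ \frac{c_0^2}{32}\,H\,C'^{2/3}n^{-5/6}
=\frac{c_0^2}{32}\,H\min\{C^{2/3}n^{-5/6},\ n^{-1/2}\},
\]
which proves the theorem. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:needed}.}

(a) In each layer, the background, the live states and the dead state contribute at most $\frac78$, $\frac18$ and $\frac18$ to the coverability.

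Couple the two training runs so that they share the learner's randomness and the signs. The branches and first readings of all $n$ episodes can be made to agree except with probability $\sqrt{128}\,c_0\le1/4$. An open-loop learner fixes its actions before the signs are drawn, so each episode passes the lock with probability $2^{-J}/8\le1/(8n)$. If the coupling succeeds and no episode passes, the runs are identical. This proves the first fact.

Now couple two runs of a fixed policy. With probability at least $1/16$, both enter the lock with the same reading and the same signs. If the policy fails the lock, it incurs a gap $\cos(k\Delta)\ge1/2\ge H\Delta$. If it passes, we can couple the new positions so that both readings are $0$ with probability $1/2$. The optimal actions in the two targets are then opposite. The gaps sum to at least $\Delta/4$ in each of the remaining $H-J\ge H/4$ steps. The second fact holds with $\gamma=H\Delta/512$.

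(b) The undo relation holds in the second branch because
\[
\theta^\top U_\pm\big(\pm2ka\,\be(0)\big)=ka\sin(\Delta/2)=\tfrac a2\sin(k\Delta).
\]
Actions do not affect transitions, so the coverability is $1$. The reading $\pm2k$ is a uniform sign in both targets. Only the background distinguishes them, and $n\mathsf h^2\le128c_0^2$ proves the first fact. For equal readings in the second branch, the optimal actions in the two targets are opposite, and the gaps sum to $\sin(\Delta/2)\ge\Delta/4$ at every step. The second fact holds with $\gamma=H\Delta/32$. \qed

\section{Proof for Short Horizons}\label{app:short}

\textbf{Proof of Proposition~\ref{prop:short}.}
We may assume $\epsilon\le1$, since every loss is at most $2H\le2A^{H-1}$. Compute the warm start, and use the other $N=\lfloor n/2\rfloor$ episodes for uniformly random actions. Let
\[
\bar\phi_h(u)=\E^{\mathrm{unif}}\big[\phi_S(s_h,\pi_u(s_h))\big].
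\]
The greedy actions at $N$ given states are determined by the signs of at most $NA^2$ linear forms in $u$. They therefore form at most $(nA)^{O(d)}$ patterns. Apply symmetrization, Massart's finite-class bound and McDiarmid's inequality to each coordinate and step. With probability at least $1-1/n$, the empirical version of $\bar\phi_h(u)$ is within $\sigma=O(d\sqrt{\log(nAH)/n})$ of $\bar\phi_h(u)$ for all $u$ and $h$. Assume this event and that of Lemma~\ref{lem:warm}.

For any $x\in\R^d$, the learner can compute the empirical mean $\hat\phi_h(x)$ of $G^\top\phi_S(s_h,\pi_{Gx}(s_h))$. Since $\|G-I\|\le2\epsilon$, this is within $\sigma+2\epsilon$ of $\bar\phi_h(Gx)$. The learner outputs the policy that plays any $x$ with
\[
\|x-\theta\|\le\epsilon,\qquad \|\hat\phi_h(x)-\bar\phi_h(\theta)\|\le\sigma+2\epsilon\quad\text{for all }h .
\]
Such an $x$ exists, because $G^{-1}\theta$ qualifies. For $u=Gx$ we have $\|u-\theta\|=O(\epsilon)$ and $\|\bar\phi_h(u)-\bar\phi_h(\theta)\|\le2\sigma+4\epsilon$. Since $\pi_u$ is greedy for $u$, its expected gap at step $h$ under the uniform policy's state distribution is
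\[
\langle\theta,\bar\phi_h(\theta)-\bar\phi_h(u)\rangle\le\langle\theta-u,\bar\phi_h(\theta)-\bar\phi_h(u)\rangle=O(\epsilon(\epsilon+\sigma)).
\]
Gaps are nonnegative, and $\pi_u$ reaches each state of layer $h$ with at most $A^{h-1}$ times its probability under the uniform policy. Summing over $h$ gives the bound. The failure events add at most $4H/n=O(A^{H-1}\epsilon^2)$. \qed

\end{document}
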